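# Price Noise, Periodic Solutions and Equilibrium Selection in Dynamic Financial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of organizations with cross-holdings and failure costs is a monotone discrete-time system, and yet it can have stable periodic solutions. We ask whether such oscillations survive in the long run when asset prices fluctuate. The shocks are i.i.d., symmetric, integrable and unbounded, and each of the $n$ organizations holds some asset. First, under Gaussian shocks of any amplitude $\sigma$, each organization has one critical price level. At distance $\delta$ from it, the organization keeps one status for all but a fraction $\Phi(-\delta/\sigma)$ of the time, whatever the size of the network. Second, if the cross-holding matrix is nonsingular and all asset holdings are positive, every shock law with a rapidly varying tail selects a single equilibrium as $\sigma\to0$, along subsequences and outside at most $n$ price levels. Third, this tail condition is necessary. For every other law, some such network keeps oscillating, on a whole interval of price levels, along a sequence of vanishing amplitudes.

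**Index Terms.** Systemic risk; Financial network; Monotone systems; Stochastic stability; Sharp thresholds.

## I. Introduction

The failure of an organization lowers the value of its shareholders, and its recovery raises it. Stella, Bauso, Blanchini and Colaneri [1] showed that these two effects can chase each other forever. Their ring of four organizations has a stable solution of period 8. As they point out, this is a discrete-time phenomenon, because periodic solutions of monotone flows do not attract.

Prices are constant in [1]. Here we ask whether the phenomenon outlasts small price fluctuations. Sufficiently small bounded shocks cannot destroy a cycle that stays away from the failure thresholds. Unbounded shocks drive the state out of every attractor sooner or later, equilibria included, so the question is where the state spends its time. The answer turns out to depend on one property of the tail of the shocks.

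*Related Works.* The model was introduced in [2] as a dynamic version of [3]. Ramirez *et al.* [4] studied means and covariances in a stochastic variant.

The closest result that we know is due to Jiang, Sheng and Wang [5]. For cooperative irreducible differential equations with nondegenerate white noise, they prove that zero-noise limits are carried by stable equilibria. Their argument uses the fact that a periodic orbit of such a flow can be left at zero large-deviation cost. This is false for the attracting cycles of [1], so a different mechanism is needed. Synchronization and uniqueness of stationary laws for monotone random systems are studied in [6], [7]. Our Lemma 2 is in their spirit, but uniqueness does not say where the stationary law concentrates.

Equilibrium selection by rare shocks is classical in game theory [8], and the half-cost rule below is an analogue of risk dominance. Power-law noise is known to spread mass over all wells of a one-dimensional potential [9]. Our method combines a symmetry with a sharp threshold, a strategy borrowed from percolation [10]. The threshold inequalities come from Gaussian isoperimetry [11] and from the logistic comparison of Bobkov and Houdré [12].

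*Contribution.* We prove three results under Assumptions 1 and 2 below. Theorem 1 bounds long-run failure and switching frequencies under Gaussian shocks, at every amplitude and with no dependence on the dimension. Theorem 2 shows that vanishing noise with a rapidly varying tail selects one equilibrium in every regular network (Definition 1), along subsequences and outside at most $n$ price levels. This includes lognormal-type tails, for which dimension-free concentration fails. Theorem 3 shows that no other law has this property.

Section II states the problem, and Section III introduces the critical price levels. Sections IV, V and VI contain the three theorems. Section VII lists what remains open.

**Notation.** The all-ones vector is $\mathbf 1$. Vector inequalities, including strict ones, are componentwise. We write $\|\cdot\|$ for the 1-norm and its induced matrix norm, $\chi[\cdot]$ for an indicator, and $\Phi$ for the standard normal distribution function. The failure pattern $\phi(x)$ has entries $\phi_i(x)=\chi[x_i<0]$. A set $A$ is *increasing* if $z\in A$ and $z'\ge z$ imply $z'\in A$. The frequency of a time-dependent statement $\mathcal A_t$ is
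$$\operatorname{fr}(\mathcal A_t)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\chi[\mathcal A_t].$$

## II. Problem Formulation

There are $n$ organizations and $m$ assets. In [1], the equity values obey
$$V(t+1)=CV(t)+Dp-B\phi(V(t)-\underline V).$$
Here $C$ contains the cross-holdings, $D$ the asset holdings, $p$ the prices, $\underline V$ the failure thresholds, and $B=\operatorname{diag}(\beta)$ the failure costs.

We replace $p$ by $p+\theta\mathbf 1+w(t)$. The constant $\theta\in\mathbb R$ is the *price level*, and $w(t)=\sigma\xi(t)$ is a shock of amplitude $\sigma>0$. The perturbed prices are not constrained to be nonnegative. Setting $x=V-\underline V$, $r=(C-I)\underline V+Dp$ and $d=D\mathbf 1$ gives
$$x(t+1)=Cx(t)+r+\theta d+Dw(t)-B\phi(x(t)).\tag{1}$$
Every $r$ arises from some choice of $\underline V$. The right-hand side of (1) is nondecreasing in $x$, $\theta$ and $w$. Raising $\theta$ by $\delta$ is the same as adding $\delta$ to every shock.

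**Assumption 1.** $C\ge0$, $C_{ii}=0$, $\|C\|\le c$ for some $c\in(0,1)$, $D\ge0$, $d>0$ and $\beta>0$.

**Assumption 2.** The variables $\xi_k(t)$, $1\le k\le m$, $t\in\mathbb Z$, are independent copies of a symmetric variable $\xi$ with $\mathbb E|\xi|<\infty$. Its tail $G(z)=\mathbb P(\xi>z)$ is positive for all $z$.

Both assumptions hold throughout.

**Definition 1.** A network is *regular* if $C$ is nonsingular and all entries of $D$ are positive, as in the formulation of [1, Sec. II].

**Definition 2.** The tail is *rapidly varying* if $G(\lambda z)/G(z)\to0$ as $z\to\infty$, for every $\lambda>1$.

Gaussian, Laplace, and symmetrized Weibull and lognormal laws have rapidly varying tails. Student laws do not.

We measure the oscillation of organization $i$ by its *switching rate*
$$\nu_i=\operatorname{fr}\big(\phi_i(x(t+1))\ne\phi_i(x(t))\big).$$
It is at most twice the smaller of $\operatorname{fr}(x_i(t)<0)$ and $\operatorname{fr}(x_i(t)\ge0)$.

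## III. Preliminary Results

Let $S(t)=\sum_{k\ge0}c^k\|w(t-1-k)\|$. Its mean is finite and proportional to $\sigma$. A solution started at time $t_0$ satisfies
$$\|x(t)\|\le c^{t-t_0}\|x(t_0)\|+\frac{\|r+\theta d\|+\|\beta\|}{1-c}+\|D\|S(t).\tag{2}$$
We begin with a standard monotone construction.

**Lemma 1.** For every $\theta$, system (1) has a solution $X^\theta(t)$, $t\in\mathbb Z$, which is a fixed measurable function of $w(t-1),w(t-2),\dots$ It is nondecreasing in $\theta$ and satisfies
$$X^\theta(t)=\sum_{k\ge0}C^k\big[r+\theta d+Dw(t-1-k)-B\phi(X^\theta(t-1-k))\big].\tag{3}$$

*Proof.* Start from the right-hand side of (3) with $\phi$ replaced by $0$, and substitute repeatedly into (3). The iterates decrease, stay within $(I-C)^{-1}\beta$ of the first one, and are nondecreasing in $\theta$. Since $\phi$ is continuous along decreasing sequences, their limit solves (3), and hence (1). ∎

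Thus $X^\theta$ is stationary and ergodic, and it satisfies (2) without the first term. The functions
$$q_i(\theta)=\mathbb P(X_i^\theta(0)\ge0)$$
are nondecreasing.

The next lemma says that any permanent advantage eventually outweighs the initial state. We call $r+\theta d$ the *input* of (1).

**Lemma 2.** Let $x,x'$ solve (1) with the same shocks and with constant inputs $u<u'$. Here $\phi_i$ may take either value, $0$ or $1$, when the $i$th entry of the state is zero.

1. Let $T\ge1$. Suppose that both solutions pay the same failure costs at times $s+1,\dots,s+T$, and that $c^T\|x(s+1)-x'(s+1)\|<\min_i(u_i'-u_i)$. Then $x(t)<x'(t)$ for all $t>s+T$.
2. Almost surely, whatever the initial states, $x(t)<x'(t)$ for all large $t$.

*Proof.* In part 1, the difference $z=x'-x$ satisfies
$$z(s+T+1)\ge C^Tz(s+1)+u'-u>0,$$
where $C^T$ is the $T$th power. Once $x<x'$, the solution $x$ pays every cost that $x'$ pays. The strict order therefore persists.

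For part 2, let $Y(t)=\sum_{k\ge0}C^kDw(t-1-k)$. There is a constant $K$, independent of the initial states, such that $\|x(t)-Y(t)\|<K$ and $\|x'(t)-Y(t)\|<K$ for all large $t$. Choose $T$ with $2Kc^T<\min_i(u'_i-u_i)$.

If all shocks at times $s,\dots,s+T-1$ exceed $K'>0$, then $Y(s+j)\ge C^jY(s)+K'd$ for $1\le j\le T$. These shocks are unbounded and independent of $Y(s)$. Hence the event
$$\{Y(s+j)>K\mathbf 1\text{ for }1\le j\le T\}$$
has positive probability. By ergodicity it occurs for arbitrarily large $s$. Both solutions are then strictly positive at $T$ consecutive times, and part 1 applies. ∎

For $\epsilon>0$, every trajectory at level $\theta$ therefore ends up between $X^{\theta-\epsilon}$ and $X^{\theta+\epsilon}$. By the ergodic theorem, almost surely and for every initial state,
$$\operatorname{fr}(x_i(t)<0)\le1-q_i(\theta-\epsilon),\qquad \operatorname{fr}(x_i(t)\ge0)\le q_i(\theta+\epsilon).\tag{4}$$

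We now locate the level at which $q_i$ crosses $1/2$. Put
$$\theta^-=\min_i\frac{\beta_i/2-r_i}{d_i},\qquad \theta^+=\max_i\frac{\beta_i/2-r_i}{d_i}.$$

**Lemma 3.** For every $\sigma$ and $i$ there is a *critical level* $\theta_i=\theta_i(\sigma)\in[\theta^-,\theta^+]$ such that $q_i(\theta)\le1/2$ for $\theta<\theta_i$ and $q_i(\theta)\ge1/2$ for $\theta>\theta_i$.

*Proof.* Let $u=r+\theta d$, and let $\tilde X$ be the solution of Lemma 1 driven by $-w$. It has the same law as $X^\theta$. Moreover,
$$-\tilde X(t+1)=C(-\tilde X(t))+(\beta-u)+Dw(t)-B\big(\mathbf 1-\phi(\tilde X(t))\big).$$
So $-\tilde X$ solves (1) with shocks $w$, input $\beta-u$, and the opposite convention at zero.

If $\theta>\theta^+$, then $\beta-u<u$. Lemma 2 and stationarity give $X^\theta(0)+\tilde X(0)>0$ almost surely. The equally likely events $\{X_i^\theta(0)<0\}$ and $\{\tilde X_i(0)<0\}$ are then disjoint up to a null set, so $q_i(\theta)\ge1/2$. If $\theta<\theta^-$, the sum is negative, and in the same way $q_i(\theta)\le1/2$. Take $\theta_i=\inf\{\theta\ge\theta^-:q_i(\theta)\ge1/2\}$. ∎

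## IV. Gaussian Shocks

For Gaussian shocks the crossing is sharp at every amplitude. Regularity is not needed in this section.

**Theorem 1.** Let $\xi$ be standard Gaussian, and fix $\sigma>0$ and $\theta$. Almost surely, for every initial state and every $i$,
$$\operatorname{fr}(x_i(t)<0)\le\Phi\Big(-\frac{\theta-\theta_i}{\sigma}\Big)\quad\text{if }\theta>\theta_i,$$
$$\operatorname{fr}(x_i(t)\ge0)\le\Phi\Big(-\frac{\theta_i-\theta}{\sigma}\Big)\quad\text{if }\theta<\theta_i.$$
In particular, $\nu_i\le2\Phi(-|\theta-\theta_i|/\sigma)$.

*Proof.* We use the Gaussian isoperimetric inequality [11]: if a Borel set in $\mathbb R^N$ has standard Gaussian measure $\Phi(z)$, then its Euclidean $h$-neighborhood has measure at least $\Phi(z+h)$.

Take levels $a'<a<b<b'$ and put $h=(b-a)/\sigma$. Let $y^a,y^b$ be the trajectories at levels $a,b$ that start from $0$ at time $0$. The set $A\subset\mathbb R^{mt}$ of histories $(\xi(0),\dots,\xi(t-1))$ for which $y_i^a(t)\ge0$ is increasing. A history $\omega$ gives $y_i^b(t)\ge0$ exactly when $\omega+h\mathbf 1\in A$. As $A$ is increasing, this holds throughout the $h$-neighborhood of $A$. Therefore
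$$\mathbb P(y_i^b(t)\ge0)\ge\Phi\big(\Phi^{-1}(\mathbb P(y_i^a(t)\ge0))+h\big).$$

By Lemma 2, the inequalities $X^{a'}(t)<y^a(t)$ and $y^b(t)<X^{b'}(t)$ hold with probability tending to one as $t\to\infty$. Taking this limit, and then letting $a\downarrow a'$ and $b\uparrow b'$, we obtain
$$q_i(b')\ge\Phi\Big(\Phi^{-1}(q_i(a'))+\frac{b'-a'}{\sigma}\Big).$$
Now let $a'\downarrow\theta_i$, or let $b'\uparrow\theta_i$. Lemma 3 yields
$$q_i(\theta)\ge\Phi\Big(\frac{\theta-\theta_i}\sigma\Big)\ \text{ for }\theta>\theta_i,\qquad q_i(\theta)\le\Phi\Big(\frac{\theta-\theta_i}\sigma\Big)\ \text{ for }\theta<\theta_i.\tag{5}$$
The theorem follows from (4) as $\epsilon\to0$. ∎

*Remark.* The two frequency bounds cannot be improved uniformly over networks. For $n=m=1$, $C=0$, $D=1$ and $r=\beta/2$, they become equalities as $\beta\to0$.

*Remark (half-cost rule).* Let $u=r+\theta d$. Without noise, the healthy orthant is invariant when $u\ge0$, and the failed orthant is invariant when $u<\beta$ [1, Thms. 2 and 3]. Noise decides between them at the midpoint. Since $\theta_i\in[\theta^-,\theta^+]$, for any $\delta>0$:

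- If $u\ge\beta/2+\delta d$, each organization is failed for at most a fraction $\Phi(-\delta/\sigma)$ of the time.
- If $u\le\beta/2-\delta d$, each organization is healthy for at most that fraction of the time.

**Example 1.** Take the ring of [1, Example 2]. There $C$ is $0.8$ times a cyclic permutation matrix, $D=0.5I$, $p=5\cdot\mathbf 1$, $r=\mathbf 1$ and $B=2I$. Hence $\theta^-=\theta^+=0$.

Every entry of the period-8 orbit exceeds $0.45$ in modulus, and a small level $\theta$ translates the orbit by $2.5\theta\mathbf 1$. At $\theta=\pm0.1$ the noise-free orbit therefore still exists and is stable. On it, each organization is failed half of the time.

Now add Gaussian shocks with any $0<\sigma\le0.02$. At $\theta=0.1$, each organization is failed with frequency at most $\Phi(-5)<3\cdot10^{-7}$. At $\theta=-0.1$, each is healthy with at most that frequency, although the healthy orthant is invariant without noise.

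## V. Equilibrium Selection

For tails heavier than exponential, sharp thresholds fail for general increasing sets. We first prove a threshold inequality for clipped shocks. We then show that a regular network forgets the shocks that clipping alters.

Write $\hat w=\max\{-K,\min\{K,w\}\}$ for a shock clipped at $K$, and $\operatorname{odds}(q)=q/(1-q)$.

**Lemma 4.** Let the tail be rapidly varying, and fix $K,\delta,h>0$. For all sufficiently small $\sigma$, the following holds in every dimension $N$. If $\hat W$ consists of $N$ independent clipped shocks and $A\subset\mathbb R^N$ is an increasing Borel set, then
$$\operatorname{odds}\big(\mathbb P(\hat W+\delta\mathbf 1\in A)\big)\ge e^h\operatorname{odds}\big(\mathbb P(\hat W\in A)\big).$$

*Proof.* Let $F$ be the distribution function of $\sigma\xi$. For fixed nonzero $v<v'$, the ratio $\operatorname{odds}(F(v'))/\operatorname{odds}(F(v))$ tends to infinity as $\sigma\to0$:

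- If $0<v<v'$, it is at least $G(v/\sigma)/G(v'/\sigma)$.
- If $v<v'<0$, it is at least $G(|v'|/\sigma)/G(|v+v'|/(2\sigma))$.
- If $v<0<v'$, then $F(v)\to0$ and $F(v')\to1$.

Fix a grid of mesh $\delta/2$ that avoids $0$. Every interval $[v,v+\delta]$ contains two consecutive grid points, and only finitely many pairs are needed for $|v|\le K$. So, for small $\sigma$,
$$\operatorname{odds}(F(v+\delta))\ge e^h\operatorname{odds}(F(v))\qquad\text{for all }|v|\le K.\tag{6}$$

We now compare with the logistic law $H(z)=e^z/(1+e^z)$, following the idea of [12]. Let
$$\psi(z)=\min\{v:\mathbb P(\hat w\le v)\ge H(z)\}\in[-K,K].$$
Then $\psi(z+h)\le\psi(z)+\delta$. This is trivial if $\psi(z)+\delta\ge K$, and follows from (6) otherwise.

Write $\hat W=\psi(\Lambda)$, where $\Lambda$ has independent logistic entries, and put $g(s)=\mathbb P(\psi(\Lambda+s\mathbf 1)\in A)$. Then $g(0)=\mathbb P(\hat W\in A)$ and $g(h)\le\mathbb P(\hat W+\delta\mathbf 1\in A)$.

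Let $g_j$ be the conditional probability of the event defining $g(s)$, given all entries of $\Lambda$ except the $j$th. The sections of an increasing set are half-lines, possibly empty or full, and $H'=H(1-H)$. Differentiating the product density therefore gives
$$g'(s)=\sum_j\mathbb E[g_j(1-g_j)]\ge g(s)(1-g(s)).$$
The last step is the Efron–Stein inequality [13]: the variance of a function of independent variables is at most the sum of its expected conditional variances in the single variables. Unless $g(0)\in\{0,1\}$, in which case the lemma is trivial, $\log\operatorname{odds}(g)$ thus grows at rate at least one. Integrate over $[0,h]$. ∎

**Lemma 5.** Let the network be regular and the tail rapidly varying. Fix a compact interval $\mathcal I$ and $\delta>0$. There are a constant $K$ and integers $N=N(\sigma)$ with the following property. Let $\hat y^\theta$ solve (1) with shocks clipped at $K$ and $\hat y^\theta(-N)=0$. Then, uniformly in $\theta\in\mathcal I$,
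$$\mathbb P\big(X^{\theta-\delta}(0)<\hat y^\theta(0)<X^{\theta+\delta}(0)\big)\to1\qquad\text{as }\sigma\to0.$$

*Proof.* By (2), there is an $R$, independent of $K$, $N$ and $\sigma$, that bounds the norms of the three solutions at any time $s\ge-N$ with $S(s)\le1$. If they receive the same shock at time $s$, then $\hat y^\theta(s+1)$ is within $R'=2R+\delta\|d\|+\|\beta\|$ of the other two. Choose $T$ with $c^TR'<\delta\min_id_i$.

Let $D_1>0$ be the first column of $D$. A nonsingular matrix has no zero row, so $C^jD_1>0$ for all $j$. Suppose that $S(s)\le1$, and that all shocks at times $s,\dots,s+T-1$ other than $w_1(s)$ lie in $[-1,1]$. In the absence of clipping, each of the three states at time $s+j$, $1\le j\le T$, equals $w_1(s)C^{j-1}D_1$ plus a uniformly bounded term. Hence there is a $K_0>1$ such that $|w_1(s)|>K_0$ gives all their entries the sign of $w_1(s)$ at these times.

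Set $K=2K_0$, $\pi=\mathbb P(|w_1|>K_0)$ and $\pi'=\mathbb P(|w_1|>K)$. Rapid variation gives $\pi'/\pi\to0$. We can therefore choose $N$ with $N\pi\to\infty$ and $N\pi'\to0$. Let $s$ be the last time $s\le-T-1$ with $|w_1(s)|>K_0$. Each of the following events has probability tending to one:

1. No shock at times $-N,\dots,-1$ is clipped.
2. $s\ge-N$.
3. $S(s)\le1$.
4. All shocks at times $s,\dots,s+T-1$ other than $w_1(s)$ lie in $[-1,1]$.

For the first two events this follows from the choice of $N$. For the others, condition on $s$. The shocks before $s$ keep their original joint law. Each shock in the fourth event has either its original law or that law conditioned on $[-K_0,K_0]$.

The four events do not depend on $\theta$. On their intersection, part 1 of Lemma 2 gives both inequalities. ∎

By Lemma 3, every sequence of amplitudes has a subsequence along which all the critical levels converge.

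**Theorem 2.** Suppose that the network is regular and the tail is rapidly varying, or that $\xi$ is standard Gaussian. Let $\sigma_k\to0$ with $\theta_i(\sigma_k)\to\theta_i^*$ for all $i$. Fix $\theta\notin\{\theta_1^*,\dots,\theta_n^*\}$, and define
$$\phi_i^*=\chi[\theta<\theta_i^*],\qquad \bar x=(I-C)^{-1}(r+\theta d-B\phi^*).$$
Then $\bar x$ is an equilibrium of the noise-free system, and it has no zero entry. Moreover, there are numbers $\epsilon_k\to0$ such that, at amplitude $\sigma_k$, almost surely every trajectory satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\|x(t)-\bar x\|\le\epsilon_k,\qquad \max_i\nu_i\le\epsilon_k.$$

*Proof.* We first show that, as $k\to\infty$,
$$q_i(\theta')\to1\ \text{ for }\theta'>\theta_i^*,\qquad q_i(\theta')\to0\ \text{ for }\theta'<\theta_i^*.\tag{7}$$
In the Gaussian case this follows from (5).

In the other case, fix $\delta>0$ and apply Lemma 5 with $\mathcal I=[\theta^--3\delta,\theta^++3\delta]$. Put $\hat q_i(a)=\mathbb P(\hat y_i^a(0)\ge0)$. Lemmas 3 and 5 give
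$$\hat q_i(\theta_i+2\delta)\ge\tfrac12-o(1),\qquad \hat q_i(\theta_i-2\delta)\le\tfrac12+o(1).$$
The event $\{\hat y_i^a(0)\ge0\}$ is increasing in the $mN$ clipped shocks, and raising $a$ by $\delta$ amounts to adding $\delta$ to each of them. Lemma 4, with $h$ arbitrarily large, yields $\hat q_i(\theta_i+3\delta)\to1$ and $\hat q_i(\theta_i-3\delta)\to0$. By Lemma 5 again, $q_i(\theta_i+4\delta)\to1$ and $q_i(\theta_i-4\delta)\to0$. Since $\delta$ is arbitrary, (7) follows.

For $\theta'$ near $\theta$, (7) says that $\mathbb P(\phi(X^{\theta'}(0))=\phi^*)\to1$. By (3), $X^{\theta'}(0)$ then converges in mean to
$$\bar x+(\theta'-\theta)(I-C)^{-1}d.$$
The $i$th entry of this vector is therefore nonnegative if $\phi_i^*=0$, and nonpositive if $\phi_i^*=1$. This holds for $\theta'$ on both sides of $\theta$, and $(I-C)^{-1}d>0$. So the inequalities are strict at $\theta'=\theta$. Hence $\phi(\bar x)=\phi^*$, and $\bar x$ is an equilibrium.

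Finally, (4) and (7) bound $\operatorname{fr}(\phi(x(t))\ne\phi^*)$ by a deterministic sequence tending to zero. This controls the switching rates. For the distance to $\bar x$, average the inequality
$$\|x(t+1)-\bar x\|\le c\|x(t)-\bar x\|+\|Dw(t)\|+\|\beta\|\,\chi[\phi(x(t))\ne\phi^*]$$
over time and apply the law of large numbers. ∎

*Remark.* No subsequence is needed outside $[\theta^-,\theta^+]$. The all-healthy equilibrium is selected for $\theta>\theta^+$, and the all-failed equilibrium for $\theta<\theta^-$.

## VI. Persistent Oscillations

We now show that the tail condition of Theorem 2 cannot be weakened at all.

**Theorem 3.** Suppose that the tail is not rapidly varying. Then there are a regular network with one asset, an organization $i$, constants $\eta,\kappa>0$ and amplitudes $\sigma_k\to0$ with the following property. For every $k$ and every $|\theta|\le\eta$, almost surely every trajectory has $\nu_i\ge\kappa$.

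*Proof.* We attach two detectors to a ring. A downward jump of the price makes the whole ring fail. An upward jump then launches a circulating pulse, which smaller shocks cannot stop.

*Step 1: the amplitudes.* Choose $\lambda_0>1$ with $\limsup_{z\to\infty}G(\lambda_0z)/G(z)>0$, and $\lambda\in(1,2)$ with $\lambda^2\le\lambda_0$. Put $\rho_j=G(\lambda^{j+1})/G(\lambda^j)$.

Each interval $[z,\lambda_0z]$ contains two consecutive powers of $\lambda$. Hence, for some $\rho\in(0,1/\lambda]$, we have $\rho_j\ge\rho$ infinitely often. Integrability gives $zG(z)\to0$, so also $\rho_j\le1/\lambda$ infinitely often. Start at an index of the first kind, and let $j+1$ be the next index of the second kind. Then $\rho_j\ge\rho$ and $\rho_{j+1}\le1/\lambda$, and there are infinitely many such $j$.

Take $\sigma=\lambda^{-j}$ for these $j$. With $J=[\lambda,\lambda^2]\subset(1,4)$ and $\alpha=\rho(1-1/\lambda)/2$, we get
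$$\mathbb P(w\in J)=\mathbb P(-w\in J)\ge\alpha\,\mathbb P(|w|>1).\tag{8}$$

*Step 2: the network.* Let $\tau=(1+\lambda)/2\in(1,3/2)$, $L=800$ and $M=2000$. Let $\eta\in(0,1/2]$ be small, and let $|\theta|\le\eta$. For $1\le l\le L$ and $1\le i\le M$, set
$$\begin{aligned}
a_l(t+1)&=a_{l-1}(t)+\chi[a_l(t)\ge\tau]+\zeta(t),\\
b_l(t+1)&=b_{l-1}(t)-\chi[b_l(t)<-\tau]+\zeta(t),\\
y_i(t+1)&=\tfrac23y_{i-1}(t)+1-2\chi[y_i(t)<0]+e_i(t),
\end{aligned}$$
where
$$a_0=\theta+w+\eta a_L,\qquad b_0=\theta+w+\eta b_L,\qquad y_0=y_M,$$
$$\zeta=\eta(\theta+w),\qquad e_i=\tfrac1{100}\big(b_L+\chi[i\le7]\,a_L\big)+\zeta.$$

In the variables $(a-\tau\mathbf 1,\,b+\tau\mathbf 1,\,y)$, this system has the form (1) with $D>0$ and $\beta>0$. Its matrix $C_\eta$ is block triangular with three weighted cyclic blocks. It is therefore nonsingular, with zero diagonal and spectral radius below one.

Multiply the coordinates by the entries of $\mathbf 1^\top(I-C_{1/2})^{-1}$. This preserves signs and gives $\|C_\eta\|\le c<1$, uniformly in $\eta$. So the network is regular, and the constants in (2) are uniform in $\eta$. We continue to compute in the unscaled variables.

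*Step 3: pulses on the ring.* Let $\varsigma(s)=1$ for $s\equiv0,\dots,4\pmod{2M}$, and $\varsigma(s)=-1$ otherwise. Define
$$\Psi(s)=\sum_{j\ge0}(2/3)^j\varsigma(s-1+j),\qquad\text{so that}\qquad\Psi(s+1)=\tfrac23\Psi(s+2)+\varsigma(s).$$
If $\varsigma(s-1)=\varsigma(s)$, then $\varsigma(s)\Psi(s)\ge1+\frac23-\frac43=\frac13$. Otherwise $\varsigma$ is constant on $s,\dots,s+4$, and $\varsigma(s)\Psi(s)\ge1-6(2/3)^6>\frac13$.

Thus $y_i(t)=\Psi(t-2i)$ is a periodic solution of the ring with $e=0$, and its entries have modulus between $1/3$ and $3$. Let $\mathcal Z$ be its orbit. We need two facts. Both also hold with $(y,e)$ replaced by $(-y,-e)$.

**(a)** If $y\ge z-\frac14\mathbf 1$ with $z\in\mathcal Z$, and $e\ge-\frac1{12}\mathbf 1$, then the same bound holds one step later with the successor of $z$.

Indeed, $y_i>0$ wherever $z_i>0$, and $\frac23\cdot\frac14+\frac1{12}=\frac14$.

**(b)** If $y\ge-(3+\frac18)\mathbf 1$ and seven consecutive entries of $y$ are at least $3-\frac14$, then $y\ge z-\frac14\mathbf 1$ for some $z\in\mathcal Z$.

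Indeed, $\Psi(s)\le-3+6(2/3)^{10}<-3+\frac18$ for $6\le s\le2M-9$, and only seven consecutive even residues lie outside this range.

*Step 4: two invariant sets.* Say that the detectors are *at rest* if $|a_l|,|b_l|\le1+l(\tau-1)/(2L)$ for all $l$. Their indicators then vanish. For small $\eta$, a shock with $|w|\le1$ keeps them at rest and gives $|e_i|\le1/24$. Call a state with detectors at rest

- *collapsed* if $|y_i+3|\le\frac18$ for all $i$;
- *oscillating* if $z-\frac14\mathbf 1\le y\le-z'+\frac14\mathbf 1$ for some $z,z'\in\mathcal Z$.

Both properties persist while $|w|\le1$. For the first, use $\frac23\cdot\frac18+\frac1{24}=\frac18$. For the second, use (a). Starting from an oscillating state, every $y_i$ takes both signs within $2M$ such steps.

*Step 5: the effect of one jump.* Call a shock *quiet* if $|w|\le\eta$. A *boom* consists of $T$ quiet shocks, one shock $v\in J$, and $T$ more quiet shocks. A *crash* is the same with $-v$ in place of $v$.

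By (2), there is an $R$, independent of $\eta$, such that every trajectory has norm at most $R$ at all sufficiently late times with $S(t)\le1$. We claim that, for $T$ large and then $\eta$ small:

- a crash takes every state of norm at most $R$ to a collapsed state;
- a boom takes every collapsed state to an oscillating state.

During either sequence the state stays bounded, uniformly in $\eta$ and $T$. The constants in $O(\eta)$ below are uniform as well.

Under quiet shocks, $a_1\le1+O(\eta)<\tau$ after one step, so $a_1=O(\eta)$ after two. By induction, and by the same argument for $b$, all $a_l$ and $b_l$ are $O(\eta)$ after $2L$ steps.

Let a jump $v\in J$ then occur at time $0$. Up to errors $O(\eta)$, induction on $l$ and on time gives
$$a_l(t)=0\ \ (0\le t<l),\qquad a_l(l)=v,\qquad a_l(l+j)=\max\{l-j+1,0\}\ \ (j\ge1).$$
These values are at distance at least $\tau-1$ from $\tau$, so the errors do not affect the indicators. The other chain only passes the jump along: $b_l(l)=v$, and $b_l(t)=0$ otherwise, again up to $O(\eta)$. For a jump $-v$, the two chains exchange roles and the signs are reversed. In both cases $a$, $b$ and $e$ are $O(\eta)$ from time $2L+1$ to the end of the sequence.

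Consider a crash. For large $T$, the first quiet stretch brings every $|y_i|$ below $4$. After it we have $e_i\le O(\eta)$, so $y_i\le4$ persists. Since $e_i(L+1)=-8+O(\eta)$ for all $i$, all entries of $y$ are negative at time $L+2$, and they stay negative. From time $2L+1$ they approach $-3$ geometrically, up to $O(\eta)$. For large $T$ the final state is collapsed.

Consider a boom from a collapsed state, with $T\ge1700$. The state is still collapsed at time $0$. From then on $e_i\ge-O(\eta)$, so $y_i\ge-3-\frac18$ persists. For $i\le7$ we have $e_i(L+1)=8+O(\eta)$, and hence $y_i(L+2)>3$. By (b) and (a), the lower bound in the definition of an oscillating state holds from time $L+2$ on.

For the upper bound, note that $e_i\le9$ gives $y_i\le30$. The forcing is $O(\eta)$ from time $1601$, so $y_i(1700)\le3+\frac18$ for all $i$. For $i>7$ we have $e_i\le0.04+O(\eta)\le\frac1{24}$ throughout. By induction on $t$, it follows that $y_i(t)\le-3+\frac18$ whenever $7+t<i\le M$. At $t=1700$ this covers more than seven consecutive entries, so (b) applies to $-y$. The state is oscillating at time $1700$, and it remains so. This proves the claim. We now fix $T$ and $\eta$.

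*Step 6: counting.* Given $t$, let $s_2<s_1$ be the last two times before $t$ at which $|w|>1$. The shocks at these times are independent, each with the law of $w$ conditioned on $|w|>1$. By (8),
$$\mathbb P\big(-w(s_2)\in J,\ w(s_1)\in J\big)\ge\alpha^2.\tag{9}$$
Each of the following events has probability tending to one as $\sigma\to0$:

1. $s_1-s_2>2T$ and $t-s_1>T$.
2. All other shocks within $T$ steps of $s_1$ or $s_2$ are quiet.
3. $S(s_2-T)\le1$.
4. $|w|\le1$ at times $t,\dots,t+2M$.

To see this, note that the two gaps are geometric with diverging mean. Given $s_1$ and $s_2$, the shocks before $s_2$ or from $t$ onward keep their original joint law. The remaining ones, apart from the two jumps, are conditioned on $[-1,1]$.

Let $E_t$ be the intersection of these four events with the event in (9). After discarding finitely many amplitudes, $\mathbb P(E_t)\ge\alpha^2/2$.

Almost surely $s_2\to\infty$ as $t\to\infty$, so for large $t$ the bound $R$ applies at time $s_2-T$ on $E_t$. The trajectory then undergoes a crash, stays collapsed, undergoes a boom, and stays oscillating until time $t+2M$. Every ring organization therefore switches between times $t$ and $t+2M$.

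The events $E_t$ form a stationary ergodic sequence, and each switch is counted by at most $2M$ values of $t$. Hence $\nu_i\ge\alpha^2/(4M)$ for every organization on the ring. ∎

## VII. Conclusions

Among i.i.d. symmetric, integrable and unbounded price shocks, those with rapidly varying tails are exactly the ones that suppress oscillation in every regular network, in the sense of Theorem 2. For such shocks, and away from at most $n$ price levels, the stable cycles found in [1] carry no long-run weight in the small-noise limit. For Gaussian shocks the effect is quantified at every amplitude.

Three questions remain open here. We have not shown that the critical levels always converge without passing to a subsequence. We have not described the behavior exactly at those levels. Finally, all our statements concern infinite-time frequencies, and they do not bound the time spent near a cycle before the noise removes it.
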